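# Self-refreshing synaptic memory in a plastic network of integrate-and-fire neurons at low noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field theory of Chen and Jasnow, a weakly coupled, noise-driven network of integrate-and-fire neurons has one stationary state, with all synaptic weights near a common value. We ask how many other weight configurations the network can maintain. We treat the stochastic spiking model without approximation, with its original neuron and transmitter constants, for weak coupling and a small plasticity rate $r$. The network starts from a pattern of strong and weak synapses, whose weights lie in two prescribed ranges. We prove that the pattern survives for a time exponential in $1/r$ under two conditions: no neuron both receives and sends a strong synapse, and the number of strong inputs of each receiving neuron lies in a window set by the (low) noise rate. A pattern violating the first condition is lost in a time proportional to $1/r$. For large networks with suitably scaled noise and plasticity rates, these patterns store asymptotically at least $1/4$ bit per synapse on every wiring with a large, uniform number of afferents. For all-to-all wiring they store exactly $1/4$ bit per synapse in the limit.

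## I. Introduction

A neural network that learns through its synapses must also protect them from its own spontaneous activity. Under spike-timing-dependent plasticity (STDP), every chance pairing of two spikes alters a weight [1]. Additive rules with cutoffs can preserve a distinction between strong and weak synapses by pinning the weights to the cutoffs [2]. Weight-dependent rules, such as additive potentiation with multiplicative depression, instead give a unimodal distribution for uncorrelated inputs [3,4]. They are also known to forget quickly, although lateral inhibition can slow the loss [5].

Chen and Jasnow [6] combined the rule of Ref. [3] with integrate-and-fire neurons, the transmitter dynamics of Tsodyks, Uziel, and Markram (TUM) [7], and randomly forced spikes. At weak coupling their mean-field theory has only a noise-dominated solution, in which the weights relax to a narrow peak at a control parameter $w^\star$. Their later simulations [8] confirmed this peak. They also found path and hub structures, but only in the transition region leading to persistent activity.

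The idea that noise can refresh a memory is not new. Wei and Koulakov [9] showed, in a rate model treated perturbatively in the noise, that STDP can make the amplitudes of orthogonal Hopfield patterns bistable. Individual synapses may still drift in their model. Spontaneous reinforcement of assemblies [10] and the effect of shot noise on the stability of plastic networks [11] have been studied through approximations and simulations. Rigorous results for infinitely slow plasticity include the fixed points of a single synapse [12] and recurrence criteria for a network of binary neurons [13]. We know of no earlier proof that a recurrent spiking network under ongoing STDP retains a fixed number of bits per synapse for an exponentially long time.

Here we ask how many long-lived states are hidden in the noise-dominated regime of Ref. [6]. At low noise there are exponentially many in the number of synapses. A synapse strong enough to fire its target is potentiated after nearly every presynaptic spike, and depressed only by coincidences. It can therefore stay far above $w^\star$. The difficulty is that the targets of one neuron fire together and could become wired to each other. This is prevented when each target answers with *two* spikes, because any two targets then fire in both orders. The same doublets destroy any chain of two strong synapses. The resulting dichotomy, Theorems 1 and 2, determines the capacity of the all-to-all network for such two-level patterns.

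These results concern retention: the pattern is supplied as an initial condition. They are also asymptotic. We have not optimized the constants, and we do not claim to reach the noise rate of 1 Hz or the plasticity rate of 0.01 used in Ref. [6].

Section II specifies the model. Section III solves the response to an isolated spike and states the retention theorem, which is proved in Sec. IV. Section V treats chains of strong synapses, Sec. VI counts the stored patterns, and Sec. VII concludes.

## II. Model

There are $N$ neurons, wired by any directed graph without self-connections in which each neuron has at most $K$ afferent synapses. The neuron and transmitter constants are those of Table I of Ref. [6]. Time is measured in units of $\tau_m=\tau_D=20$ ms.

### A. Neurons and noise

Let $v_i$ be minus the membrane potential, in mV. Between spikes,
$$\dot v_i=55-(1+G_i)v_i,\qquad G_i=\sum_{j\to i}w_{j,i}Y_j. \tag{1}$$
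A *threshold spike* occurs when $v_i$ falls to 54. The neuron also fires whenever its Poisson clock $\Pi_i$ rings. The clocks are independent and have rate $\epsilon=\lambda_N\tau_D$. Every spike resets $v_i$ to 80. We write $S_i$ for the spike train, and $S_i(A)$ for the number of spikes in a set $A$ of times.

### B. Transmission and plasticity

The active, inactive, and ready transmitter fractions obey
$$\dot Y_i=-Y_i+\tfrac12X_iS_i,\qquad \dot Z_i=Y_i-Z_i/10,\qquad X_i=1-Y_i-Z_i, \tag{2}$$
and the weights obey
$$\dot w_{j,i}=r\,(w^\star Y_jS_i-w_{j,i}Y_iS_j). \tag{3}$$
Factors multiplying a spike train are left limits, also when spikes coincide. For $i\ne j$ define
$$P_{j,i}(A)=\sum_{t\in A:\ i\text{ fires at }t}Y_j(t-).$$
Thus $P_{j,i}$ potentiates the synapse $j\to i$, and $P_{i,j}$ depresses it.

We will use five elementary facts.

- **(F1)** A threshold spike at $t$ requires $G_i(t-)\ge1/54$.
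- **(F2)** From a reset to the next threshold spike, $\int(1+G_i)\,dt\ge\ln(80/54)>1/3$. An interval $I$ therefore contains at most $1+3\int_I(1+G_i)\,dt$ threshold spikes.
- **(F3)** The bound $Z_i\le10/11$ is preserved, since $\dot Z_i\le1-1.1Z_i$. Just after a spike, $Y_i\ge(1-Z_i)/2\ge1/22$.
- **(F4)** The transmitter *released* in an interval $I$, meaning the sum of the jumps of $Y_i$, differs from $\int_IY_i\,dt$ by at most 1.
- **(F5)** Raising $G_i$, lowering the initial $v_i$, or adding noise can only advance the next spike.

### C. Patterns and their lifetime

A *pattern* is a nonempty set of synapses, called *strong*. The others are *weak*. If $j\to i$ is strong, $j$ is a *parent* of $i$. Let $m_i$ be the number of parents of $i$. A *relay* is a neuron that both has a parent and is a parent.

At time zero, $v_i=55$ and $X_i=1$ for all $i$. The strong weights are arbitrary in $[0.7,0.9]$, and the weak weights are arbitrary in $[0,2w^\star]$. The *lifetime* $\sigma$ is the first time at which a strong weight is outside $[0.6,1]$ or a weak weight exceeds $Lw^\star$. Here $L$ is an absolute constant fixed in Sec. IV C. By (F2), the process is well defined up to and including $\sigma$.

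We work in the regime
$$Kw^\star\le g_0,\qquad 0<r\le r_0,\qquad 0<\epsilon\le1, \tag{4}$$
where $g_0$ and $r_0$ are small absolute constants. By (F1), a network with all weights equal to $w^\star$ then produces no threshold spikes at all. The theory of Ref. [6] predicts relaxation to $w^\star$ in a time of order $1/(r\epsilon^2)$.

## III. Response to an isolated spike

### A. Neuron response

Suppose that $\dot G=-G$. Equation (1) can then be solved with the exponential integral $E_1(x)=\int_x^\infty e^{-y}\,dy/y$ [8,14]. Differentiation shows that
$$\Phi(G,v)=55E_1(G)+(v-55)\,e^{-G}/G$$
is constant between spikes. Put $\alpha(G)=\Phi(G,54)$ and $\beta(G)=\Phi(G,80)$. The functions $E_1$ and $\beta$ are decreasing. Since $\alpha'(G)=e^{-G}(1-54G)/G^2$, the function $\alpha$ has its maximum $\alpha_*$ at $1/54$ and decreases beyond it.

The condition $v>54$ is equivalent to $\Phi>\alpha(G)$. A trajectory starting with $G>1/54$ and $\Phi<\alpha_*$ therefore crosses the threshold transversally, at the conductance above $1/54$ where $\alpha=\Phi$. If $\Phi>\alpha_*$, it never touches the threshold.

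The alternating series for $E_1$ gives, to within 0.01,
$$\begin{aligned}
&\alpha_*=135.65,&&55E_1(0.2)=67.25,&&55E_1(0.3)=49.81,\\
&\alpha(0.04)=123.45,&&\alpha(0.22)=59.35,&&\alpha(0.28)=49.95,\\
&\beta(0.22)=154.19,&&\beta(0.26)=129.90,&&\beta(0.28)=120.13,\\
&\beta(0.5)=61.11.
\end{aligned}\tag{5}$$

A spike of a rested parent, acting through a weight $w\in[0.6,1]$, produces $G=(w/2)e^{-t}$. Let the target start at $v=55$, and let $\gamma_n$ be the conductance at its $n$th spike. Then $\alpha(\gamma_1)=55E_1(w/2)$ and $\alpha(\gamma_2)=\beta(\gamma_1)$. Equation (5) gives, in turn,
$$0.28<\gamma_1<0.5,\qquad 0.04<\gamma_2<0.22,\qquad \beta(\gamma_2)>\alpha_*. \tag{6}$$
The target thus fires exactly twice. Its spike times $t_n=\ln[w/(2\gamma_n)]$ are continuous in $w$ and satisfy
$$0<t_1<0.069,\qquad 0.3<t_2<3. \tag{7}$$
For the bound on $t_1$, use (F5) to reduce to $w=0.6$.

### B. Synapse response

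The doublet contributes to the potentiating sum $P_{j,i}$ the amount
$$p(w)=\tfrac12(e^{-t_1}+e^{-t_2})=(\gamma_1+\gamma_2)/w.$$
A rested target releases $1/2$ at its first spike. By Eq. (2), its ready fraction a time $t$ later is $1-f(t)/2$, where $f(t)=(10e^{-t/10}-e^{-t})/9$. Its total release is therefore $q(w)=1-f(t_2-t_1)/4$. Since $0.8<f\le1$ on $[0,3]$, Eqs. (6) and (7) give
$$0.75\le q(w)\le0.8,\qquad \frac{p(0.6)}{0.6}>\frac89,\qquad p(1)<0.72. \tag{8}$$

### C. Self-consistency condition

Equation (8) suggests when a pattern can maintain itself. If all noise spikes acted separately, a target would have mean active fraction $\epsilon(\frac12+m_i\bar q)$, with $\bar q$ the average of $q$ over its parents. Each of its strong weights would drift at the rate
$$r\epsilon\left[w^\star p(w)-w\,\epsilon\,(\tfrac12+m_i\bar q)\right].$$
This drift points inward at both ends of $[0.6,1]$ provided that
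$$\mu\le m_i+\tfrac23\le1.1\,\mu\quad\text{whenever }m_i\ge1,\qquad \mu\equiv\frac{w^\star}{\epsilon}. \tag{9}$$
This estimate is only a guide, and it ignores the weak synapses. The statement we prove is the following.

**Theorem 1.** *There are absolute constants $L,g_0,r_0,c_0>0$ such that, in the regime (4), every pattern that has no relay and satisfies Eq. (9) obeys*
$$\Pr(\sigma\le t)\le NK(1+t)\,e^{-c_0/r}\qquad\text{for all }t\ge0.$$

## IV. Confinement in synaptic weight space

Throughout this section the hypotheses of Theorem 1 hold. We use auxiliary constants $\delta\le1/10$, $\eta\le1/200$, $T_0\ge2$, $\theta$, $g_0$, and $r_0$, fixed in this order. The constant $T_0$ is large and the others are small. The letters $c,C$, and the constants in $O(\cdot)$, depend on none of these and do not depend on $L$.

We require $Lg_0\le\eta$. Before $\sigma$, the weak synapses then contribute at most $\eta$ to any conductance.

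Let $F_i$ consist of $i$ and its parents, and let $n_i=|F_i|$. Equation (9) implies $1<\mu\le2K$ and $n_i\le2\mu$. Hence
$$n_i\epsilon\le2w^\star\le\tfrac12,\qquad n_in_j\epsilon\le8g_0\le1. \tag{10}$$

### A. Spike trains in terms of the noise

For a set $F$ of neurons, define the shot noise
$$U_F(t)=\sum_{k\in F}\int_{[0,t]}e^{-(t-s)}\,d\Pi_k(s).$$
Abbreviate $U_i=U_{F_i}$ and $h_i=\min(1,U_i)$. For a finite union of intervals $A$, put $A^+=A+[0,1)$.

**Lemma 1.** *If $A\subset[0,\sigma]$, then*
$$S_i(A)\le C\int_{A^+}U_i\,dt,\qquad P_{j,i}(A)\le C\int_{A^+}h_jU_i\,dt.$$

*Proof.* A parent has only weak afferents, so by (F1) it fires only at its own rings. Hence $G_i\le\eta+U_i/2$ before $\sigma$. At every spike of $i$ in $[0,\sigma]$ we therefore have $U_i\ge1/54$. Between spikes $Y_i$ decays at unit rate, and $U_i$ decays no faster. Thus $Y_i\le54h_i$.

Consider the interval $(t-1,t]\cap[0,\sigma]$. By (F2), it contains at most $C[1+U_i(t)]$ spikes of $i$. If it contains any, then $U_i(t)\ge1/(54e)$, so the count is at most $CU_i(t)$. At each of these spikes, $Y_j\le54e\,h_j(t)$. Now integrate over $t\in A^+$. A spike at $s\in A$ is counted for all $t\in[s,s+1)$, which gives both bounds. ∎

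Isolated rings can be described more precisely. Put $T=T_0K$, with $e^{-T}\le\delta$.

**Lemma 2.** *Given $\delta$, the constants $\eta$, $T_0$, and $r_0$ can be chosen so that the following holds. Suppose that the clock $k\in F_i$ rings at $s$, and that $[s-T,s+T]\subset[0,\sigma)$ contains no other ring of $F_i$. Then $i$ is silent in $[s-1,s)$, and:*

1. *If $k=i$, it fires once in $[s,s+T]$ and releases $1/2$, up to an error $\delta$.*
2. *If $k$ is a parent, it fires twice in $[s,s+T]$, once in $(s,s+0.1)$ and once in $(s+0.3,s+3)$. With $w=w_{k,i}(s-)$, its release is $q(w)$ and $P_{k,i}([s,s+T])$ is $p(w)$, each up to an error $\delta$.*

*Proof.* On $[s-T/2,s)$, the active fractions of the parents sum to at most $Ke^{-T/2}\le e^{-T_0/2}\le\eta$. So $G_i\le2\eta<1/54$, and $i$ is silent there. For large $T_0$, just before $s$ we have $v_i=55+O(\eta)$ and $X_i,X_k\ge1-\eta$. If $k=i$, the bound on $G_i$ persists until $s+T$, which proves part 1.

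If $k$ is a parent, then $G_i\le2$ on $[s,s+T]$. By (F2), the spikes of $i$ are at least $1/9$ apart. Since $Y_k(s+t)\le e^{-t}$, we have $P_{k,i}([s,s+T])\le C$, and the weight changes by $O(r)$. Consequently
$$G_i(s+t)=(w/2)e^{-t}+O(\eta+r),\qquad 0\le t\le T.$$
For $t\ge4$ this is below $1/54$. On $[0,4]$, the unperturbed trajectory of Sec. III has two transversal crossings and no other contact with the threshold. Part 2 follows from continuous dependence on the input and the initial state, uniformly over the compact range of $w$. ∎

### B. Fluctuations of the noise

We use two standard facts [15,16]. First, a binomial variable with mean $M$ deviates from $M$ by more than $aM$, for $0<a<1$, with probability at most $2e^{-a^2M/3}$. Second, for bounded predictable $\phi$ supported in a bounded interval,
$$\mathbb E\exp\Big[\int\phi\,d\Pi_k-\epsilon\int(e^{\phi}-1)\,dt\Big]\le1. \tag{11}$$

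**Lemma 3.** *Let $I$ be an interval with $|I|\ge1$. Let $F,F'$ be disjoint, with $|F|\epsilon\le1/2$, and let $\nu\ge|F||F'|\epsilon^2$. Then*
$$\Pr\Big(\int_{I^+}U_F>(1+\delta)|F|\epsilon|I|\Big)\le2e^{-\delta^2|F|\epsilon|I|/4},$$
$$\Pr\Big(\int_{I^+}\min(1,U_{F'})\,U_F>9\nu|I|\Big)\le e^{-\nu|I|}.$$

*Proof.* Let $0\le h\le1$ be deterministic and supported in $I^+$. A ring at $s$ contributes $\int_s^\infty e^{-(t-s)}h(t)\,dt\le1$ to $\int hU_F$. The integral of this contribution over $s$ is at most $\int h$. Equation (11) and convexity give, for $0\le a\le1$,
$$\ln\mathbb E\,e^{a\int hU_F}\le(a+a^2)|F|\epsilon\int h.$$
Take $h$ to be the indicator of $I^+$ and $a=\delta/2$. Markov's inequality gives the first bound.

For the second, condition on the clocks of $F'$ and use $a=1$. Then apply the same estimate to $F'$, with $a=2|F|\epsilon$. This yields
$$\mathbb E\,e^{\int_{I^+}\min(1,U_{F'})U_F}\le\mathbb E\,e^{2|F|\epsilon\int_{I^+}U_{F'}}\le e^{8\nu|I|},$$
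and Markov's inequality applies again. ∎

Call an event *likely* if it fails with probability at most $e^{-c'/r}$, where $c'>0$ depends only on the auxiliary constants preceding $r_0$. For small $r_0$, an intersection of boundedly many likely events is likely.

For each synapse we cut time into equal *blocks* $(t',t'']$, with lengths specified below. We fill each block from the left with *tiles* of length $\Lambda=T/\delta$. For small $r_0$, every block used below contains at least $1/\delta$ tiles.

A ring is *clean for $i$* if it is the only ring of $F_i$ in its tile and lies farther than $T$ from both ends of the tile. Lemma 2 applies to every clean ring in a block that ends before $\sigma$. We take $4g_0T_0\le\delta^2$, so that Eq. (10) gives
$$(n_i+n_j)\,\epsilon\Lambda\le\delta. \tag{12}$$

### C. Weak synapses

Let $j\to i$ be weak. Put $\nu=|F_i\cap F_j|\epsilon$ if $F_i$ and $F_j$ intersect, and $\nu=n_in_j\epsilon^2$ otherwise. In both cases $n_in_j\epsilon^2\le\nu\le2w^\star$. Use blocks $I$ of length $1/(r\nu)$.

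Since $h_jU_i\le U_{F_i\cap F_j}+h_jU_{F_i\setminus F_j}$, Lemmas 1 and 3 make it likely that
$$P_{j,i}(I\cap[0,\sigma])\le C/r. \tag{13}$$

To find a comparable amount of depression, we identify *favorable* tiles. There are two cases.

- If $F_i$ and $F_j$ intersect, a tile is favorable when it contains a ring, at a time $s$, that is clean for both neurons. The ringing clock is not $j$, because $j$ is not a parent of $i$. It is therefore a parent of $j$. If the block ends before $\sigma$, Lemma 2 shows that $i$ fires in $[s,s+0.1)$, and that $j$ fires its *second* spike in $(s+0.3,s+3)$.
- If they are disjoint, a tile is favorable when it contains a clean ring for $i$, followed after a delay in $[1,2]$ by a clean ring for $j$.

In either case, a favorable tile in a block ending before $\sigma$ contains a spike of $i$ followed within time 3 by a strictly later spike of $j$. By (F3), it contributes at least $e^{-3}/22$ to $P_{i,j}$.

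Being favorable depends only on the clocks in the tile. By Eq. (12), tiles are favorable independently, with probability at least $\nu\Lambda/2$. It is thus likely that $I$ contains at least $1/(8r)$ favorable tiles. On this event,
$$P_{i,j}(I)\ge c/r\qquad\text{if }I\subset[0,\sigma). \tag{14}$$

Given Eqs. (13) and (14), a block ending before $\sigma$ takes a weight $w$ to at most $e^{-c}w+Cw^\star$. Within a block, up to and including $\sigma$, the weight rises by at most $Cw^\star$. We therefore define
$$L=\max\{2,\ C/(1-e^{-c})\}+C.$$
As long as the likely events occur, $w_{j,i}\le Lw^\star$ up to and including $\sigma$.

### D. Strong synapses

Let $j\to i$ be strong, so that $F_j=\{j\}$. Use blocks $I$ of length $\theta/(rw^\star\epsilon)$. Put $B=\epsilon|I|$, so that $rw^\star B=\theta$, and put $J=I\cap[0,\sigma]$. The following three events are likely.

**(a)** For each of the sets $F=\{j\}$, $\{i\}$, and $F_i\setminus\{i\}$, the number of rings of $F$ in $I$ that are clean for $i$ is $[1+O(\delta)]|F|B$. Moreover, $\int_{I^+}U_F\le(1+\delta)|F|B$.

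Indeed, a tile contains such a ring with probability $(1-2\delta)|F|\epsilon\Lambda\,e^{-n_i\epsilon\Lambda}$. The claims follow from Eq. (12), the binomial bound, and Lemma 3.

**(b)** We have $\int_{I^+}h_jU_{F_i\setminus\{j\}}\le18w^\star B$.

This is Lemma 3 with $\nu=2w^\star\epsilon$.

**(c)** We have $\big|P_{i,j}(J)-\epsilon\int_JY_i\big|\le\delta\epsilon\int_JY_i+\delta w^\star B$.

To see this, recall that $j$ fires only at its rings in $[0,\sigma]$. Apply Eq. (11) to the predictable processes $\phi=\pm\delta Y_i(t-)\mathbf 1_J(t)$, and use $e^\phi-1\le\phi+\delta|\phi|$. The failure probability is at most $2e^{-\delta^2\theta/r}$.

Assume (a)–(c). Lemma 1 gives $P_{j,i}(J)\le CB$ and $S_i(J)\le Cn_iB$. By (F4), Eq. (10), and (c), it follows that $P_{i,j}(J)\le Cw^\star B$. The weight therefore varies by at most $\zeta=C\theta$ during $J$. Choose $\theta$ so small that $\zeta\le\delta$ and that $p$ varies by at most $\delta$ over any distance $2\zeta$.

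Now suppose that $I\subset[0,\sigma)$, and let $w$ be the weight at the start of $I$. We compute the net change.

For depression, let $A$ be the block with $[s-1,s+T]$ removed around every ring $s$ that is clean for $i$. The set $A^+$ misses the disjoint intervals $[s,s+T]$, and each of these carries at least $1-\delta$ of the integral of $U_i$. By (a), $\int_{A^+}U_i=O(\delta)n_iB$. Lemma 1 then gives $S_i(A)=O(\delta)n_iB$.

On the removed intervals we use Lemma 2 and Eq. (8). Up to an error $O(\delta)n_iB$, the release of $i$ in $I$ lies between $(0.5+0.75m_i)B$ and $(0.5+0.8m_i)B$. Combining this with (F4), (c), and Eqs. (9) and (10), we obtain
$$P_{i,j}(I)=[\kappa+O(\delta)]\,w^\star B\qquad\text{for some }\kappa\in[0.75,0.88]. \tag{15}$$

For potentiation, form $A$ by removing only the intervals around the clean rings of the clock $j$. The same argument gives $\int_{A^+}U_j=O(\delta)B$. Since $h_jU_i\le U_j+h_jU_{F_i\setminus\{j\}}$ and $w^\star\le\delta$, Lemma 1 and (b) give $P_{j,i}(A)=O(\delta)B$. Adding the clean rings by Lemma 2, we find
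$$P_{j,i}(I)=[p(w)+O(\delta)]\,B. \tag{16}$$

By Eqs. (3), (15), and (16), the change of the weight over the block is
$$\theta\,[\,p(w)-\kappa w+O(\delta)\,].$$
Equation (8) gives $p(0.6)-0.88\times0.6>0.005$ and $p(1)-0.75<-0.03$. We can therefore fix $\delta$ so that the change is positive when $w\le0.6+2\zeta$ and negative when $w\ge1-2\zeta$.

By induction, as long as the likely events occur, the weight lies in $[0.6+\zeta,1-\zeta]$ at each block endpoint before $\sigma$. It then lies in $[0.6,1]$ up to and including $\sigma$.

### E. Lifetime of the pattern

Suppose that the likely events occur for every synapse and every block meeting $(0,t]$. If $\sigma\le t$, Secs. IV C and IV D show that every weight is still in its range at time $\sigma$. This contradicts the definition of $\sigma$, because the weights are right-continuous step functions.

There are at most $NK$ synapses, and each has at most $1+t$ such blocks. A union bound proves Theorem 1. ∎

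## V. Instability of relays

The second spike of a doublet keeps the weak synapses weak. When the neuron firing the doublet has a strong efferent synapse, that spike follows the response of the next neuron and depresses the strong synapse too.

**Theorem 2.** *The constants of Theorem 1 and an absolute constant $C_0$ can be chosen so that, in the regime (4), every pattern with a relay obeys*
$$\Pr\big(\sigma>C_0/(r\epsilon)\big)\le e^{-c_0/r}.$$

Equation (9) is not assumed here. The pattern may contain loops and support persistent activity, so the proof cannot rely on isolated rings.

### A. Transmission through a strong synapse

By Sec. III A and (F5), there are absolute constants $\xi\in(0,10^{-4}]$ and $\ell\ge50$ with the following properties.

- **(T1)** A conductance at least $0.26e^{-(t-s)}$ forces a spike in $(s,s+3]$ from any initial potential. This holds because $\beta(0.26)<\alpha_*$ and $0.26e^{-3}<1/54$.
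- **(T2)** If $v(s)\le55+\xi$, a conductance at least $0.2e^{-(t-s)}$ forces a spike within time 3. A conductance at least $(0.3-\xi)e^{-(t-s)}$ forces one within time 0.07.
- **(T3)** After a silence of length at least $\ell$, a neuron has $v\le55+\xi$ and $X\ge1-\xi$.

Fix an integer $H$ and suppose that $\sigma>H$. All time windows below are understood to lie in $[0,H]$.

**Lemma 4.** *If a parent $j$ of $i$ fires at $s$, then $i$ fires in $[s-\ell,s+\ell]$.*

*Proof.* Suppose not, and put $x=v_i-54\in(0,26]$. Since $G_i\ge0.6Y_j$, we have $\dot x\le1-x-32.4Y_j$. The quantity $y=x+32.4Z_j$ then satisfies $\dot y\le1-y/10$. Hence $y(s)\le10+59e^{-\ell/10}<10.8$, and so $Z_j(s)<1/3$.

By (F3), $Y_j\ge1/3$ just after the spike, so $G_i(t)\ge0.2e^{-(t-s)}$. Now (T3) and (T2) force a spike of $i$, a contradiction. ∎

### B. Reversed spike pairs

Fix strong synapses $j\to i\to k$, where $k=j$ is allowed. Call a spike of $i$ at time $t$ a *reversal* if $k$ fired in $[t-14\ell,t)$. By (F3), each reversal depresses $w_{i,k}$ by at least $c_1r$, where $c_1=0.6e^{-14\ell}/22$.

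**Lemma 5.** *Every spike of a parent of $i$, and every threshold spike of $i$, lies within $9\ell$ of a reversal.*

*Proof.* Let a parent $j'$ fire at $s$, and suppose that $[s-7\ell,s+7\ell]$ contains no reversal. By Lemma 4, $i$ fires within $\ell$ of $s$. So $k$ is silent in $[s-7\ell,s-\ell)$. Two more applications of Lemma 4 show that $i$ is silent in $[s-6\ell,s-2\ell)$, and that $j'$ is silent in $[s-5\ell,s-3\ell)$.

All three neurons are thus silent in the last interval. Let $s_{j'}\le s$, $s_i$, and $s_k$ be their first spikes after it. By (T3) and (T2),
$$s_i\le s_{j'}+0.07,\qquad s_k\le s_i+0.07.$$
Since $(0.3-\xi)e^{-0.14}>0.26$, property (T1) forces another spike of $i$ in $(s_{j'}+0.14,\ s_{j'}+3.14]$. This spike is a reversal, a contradiction.

Next let $i$ have a threshold spike at $t$. If a parent fired in $[t-2\ell,t]$, the preceding case applies. Otherwise the active fractions of the parents decay freely on this interval. By (F1), their sum at $t$ is at least $1/54-\eta>1/108$. Their sum at $t-2\ell$ is larger by a factor $e^{2\ell}$, so (T1) gives a spike of $i$ in $(t-2\ell,t-2\ell+3]$. By Lemma 4, $k$ fires in $(t-3\ell,t)$. The spike at $t$ is then itself a reversal. ∎

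### C. Loss of the pattern

Let $R$ be the number of reversals in $(0,H]$, and let $Q$ be the total number of rings of $i$ and $k$ there. Divide $(0,H]$ into unit bins. By Lemma 5, at most $C(R+1)$ bins contain a ring of $j$ or a threshold spike of $i$. The additive constant covers the bins near the two ends. In particular, $i$ fires in at most $C(R+1)+Q$ bins.

Since $Y_i\le1$ and $Y_i$ decays exponentially between spikes, the sum over bins of $\sup Y_i$ is at most $C(R+1+Q)$. Since $G_k\le K$, each bin contains at most $CK$ threshold spikes of $k$. Hence $P_{i,k}((0,H])\le CK(R+1+Q)$, and
$$w_{i,k}(H)-w_{i,k}(0)\le r\,[\,Cg_0(R+1+Q)-c_1R\,]. \tag{17}$$

Take $\epsilon H\ge1/r$. It is likely that $Q\le3\epsilon H$ and that at least $\epsilon H/2$ bins contain a ring of $j$. For the latter, note that $1-e^{-\epsilon}>0.6\epsilon$ when $\epsilon\le1$. On these events, and for small $r_0$, we have $R\ge\max(1,c_2\epsilon H)$ with an absolute $c_2>0$.

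For small $g_0$, the right side of Eq. (17) is then at most $-c_1c_2r\epsilon H/2$. This is below $-0.4$ when $r\epsilon H$ is a large enough absolute constant, which contradicts $\sigma>H$. Theorem 2 follows. ∎

## VI. Storage capacity

Consider a sequence of networks with exactly $K$ afferents per neuron. Fix $g\in(0,g_0]$ and let
$$K\to\infty,\qquad w^\star=g/K,\qquad \epsilon=4g/K^2,\qquad r\ln N\to0. \tag{18}$$
The scaling of $w^\star$ is the mean-field scaling of Ref. [6]. Put $t_*=e^{c_0/(2r)}$. This time eventually exceeds every power of the mean-field relaxation time $1/(r\epsilon^2)$.

Call a pattern *stored* if $\Pr(\sigma>t_*)\ge1/2$ for all the initial weights allowed in Sec. II C. Let $\mathcal M$ be the number of stored patterns.

**Corollary.** *In the limit (18), every sequence of wirings satisfies $\log_2\mathcal M\ge[\frac14-o(1)]NK$. For all-to-all wiring,*
$$\frac{\log_2\mathcal M}{N(N-1)}\longrightarrow\frac14 .$$

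*Proof.* Mark each neuron independently with probability $1/2$. With probability $1/2-o(1)$, a given neuron is unmarked and has at least $K/2-K^{2/3}$ marked afferents. Some marking therefore produces at least $[1/2-o(1)]N$ such neurons.

Give each of them $\lceil K/4\rceil$ parents among its marked afferents. There are at least $2^{[1/2-o(1)]K}$ choices per neuron. The resulting patterns have no relay, and they satisfy Eq. (9) for large $K$, since $\mu=K/4$. By Theorem 1, each survives beyond $t_*$ with probability at least $1-2N^2e^{-c_0/(2r)}$, which tends to 1. This proves the lower bound.

For the upper bound, $t_*$ eventually exceeds $C_0/(r\epsilon)$. By Theorem 2, a stored pattern then has no relay. All its strong synapses run from some set of $n$ neurons to the other $N-n$. Since $n(N-n)\le N^2/4$, there are at most $2^N2^{N^2/4}$ such patterns. ∎

## VII. Summary and conclusion

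At low noise and slow plasticity, the weakly coupled network of Ref. [6] has many long-lived states besides the one described by mean-field theory. For each stored pattern, every synapse remains in its assigned range, with no cutoff, inhibition, or structured input. A theory that replaces the conductance by its time average misses these states. It keeps the chance pairings at a synapse, whose rate is of second order in the noise, and drops the causal pairings, whose rate is of first order.

The value $1/4$ has a simple origin. Strong synapses cannot be chained, so the neurons divide into senders and receivers. In a large all-to-all network, at most about a quarter of the synapses can run from the first group to the second. The upper bound applies to the two-level patterns of Sec. II C and does not exclude codes with other weight levels. Nor does it conflict with the paths seen in Ref. [8], which have graded weights and form at $Kw^\star\approx0.5$, outside the regime (4).

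Dense patterns require the noise rate to decrease as $K^{-2}$. At fixed $K$, Theorem 1 instead allows a noise rate independent of $N$, with $r$ of order $1/\ln N$. We have not determined how far the stored states extend toward the parameters of Ref. [6], or how efficiently external stimulation can write them. Both questions are accessible to event-driven simulation.
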